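# Minimax Model Evaluation with Noisy Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of a model on unlabeled target data can be estimated by reweighting labeled source data along user-written "slices." For noisy slices, the error bound of Chen et al. (2021) contains a bias term that grows exponentially with the number of imperfectly corrected slices. We show that their estimator can also be inconsistent when the correction is exact. We give a linear-time estimator for their graphical model, using the same correction matrices. With $k$ slices, $n$ examples per dataset, and relative error $\eta$ in the matrices, its error beyond the unmodeled shift is of order
$$\min\{\sqrt k\,\eta,\ \sqrt\eta\}+\sqrt{\log(2k)/n}$$
for fixed overlap and noise level. The loss may depend arbitrarily on the true slices. The first term is minimax optimal. The second is optimal up to its logarithm, and up to a constant when $k\ge n^2$. We also determine, up to logarithms, the cost of weaker knowledge. With many slices, the rate becomes $n^{-1/3}$ if the user knows only their confusion matrices, and $n^{-1/4}$ if they are also arbitrarily dependent.

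## 1 Introduction

Labels are often unavailable on the distribution where a model will be used. Mandoline (Chen et al., 2021) estimates performance there by asking the user for binary slicing functions that describe how the data have changed. These functions are usually heuristics, so the user also supplies correction matrices that describe their errors.

The main theorem of Chen et al. leaves two difficulties. First, errors in the correction matrices accumulate. If each of $k$ matrices has relative error $\eta$, the bias term is at least of order $k\eta(1+\eta)^k$. Second, the theorem does not hold as stated. Section 2.2 gives a one-slice example in which its bound tends to zero while the error tends to $3/16$.

Our starting point is that a bounded density ratio limits how much all slices can shift together. Weights that approximately balance each block of slices are therefore already close to the truth. The part of the loss that is additive over blocks accounts for their leading error, and Bessel's inequality bounds the size of that part independently of $k$. One correction step then gives the optimal rate.

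We analyze three settings. The table shows the rates for fixed overlap and noise level, with $k\ge2$ and no lower bound on slice frequencies.

| Slices | User supplies | Bias from the matrices | Sampling error |
|---|---|---|---|
| Independent blocks (Theorems 1, 2) | $p(g\mid\tilde g)$ | $\min\{\sqrt k\eta,\sqrt\eta\}$ | $\sqrt{\log k/n}$ |
| Independent blocks (Theorem 3) | $p(\tilde g\mid g)$ | $\min\{k\eta,\sqrt\eta\}$ | $\sqrt{\log k/n}+\min\{\sqrt{k/n},n^{-1/3}\}$ |
| Arbitrarily dependent, additive log-ratio (Theorem 4) | $p(\tilde g\mid g)$ | $\sqrt\eta$ | $(\log k/n)^{1/4}$ |

The first row is the setting of Chen et al. Our lower bounds match every bias entry up to a constant and every sampling entry up to logarithms. In the last row they apply when $k\ge1/\eta$ and $k\ge C\log n$, respectively.

## 2 Background

We review reweighting with noisy covariates (Section 2.1) and then state the problem and the earlier bound (Section 2.2). Appendix C discusses further related work.

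**Notation.** Subscripts $s$ and $t$ denote the source and target. For a matrix, $\|\cdot\|$ is the largest absolute row sum. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 2.1 Importance Weighting with Noisy Covariates

Suppose the loss depends on a latent variable $g$ and we observe a noisy version $\tilde g$. To reproduce a weight $w(g)$, one needs a function $v$ with
$$\mathbb E_s[v(\tilde g)\mid g]=w(g).\tag{1}$$
This principle is known from the study of measurement error (Pearl, 2010; McCaffrey et al., 2013). Mandoline instead uses the posterior mean $\mathbb E_s[w(g)\mid\tilde g]$, which does not generally solve (1).

Equation (1) identifies the target performance. It does not say how accurately that performance can be estimated when there are many slices, $w$ is unknown, and the noise is only approximately known.

### 2.2 Problem Formulation

Each example has true slices $g\in\{-1,1\}^k$, observed slices $\tilde g\in\{-1,1\}^k$, and a loss $\ell\in[0,1]$. An estimator sees $(\tilde g,\ell)$ on $n_s$ i.i.d. source examples and $\tilde g$ on $n_t$ i.i.d. target examples, drawn independently. Put $n=\min(n_s,n_t)$. The goal is to estimate $\mathcal L_t=\mathbb E_t\ell$. Define
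$$f(g)=\mathbb E_s[\ell\mid g],\qquad \mathcal L_g=\mathbb E_tf(g),\qquad \beta=|\mathcal L_t-\mathcal L_g|.$$
Thus $\beta$ measures the shift that the true slices miss. Chen et al. attribute it to hidden properties $h$. Their Proposition 1 gives $\mathcal L_t=\mathbb E_t[\mathbb E_s[\ell\mid g,h]]$, so under their assumptions
$$\beta\le\beta_h:=\mathbb E_t\,\mathrm{TV}\big(p_t(h\mid g),p_s(h\mid g)\big).$$

They model both distributions by
$$p(g,\tilde g)\propto\exp\Big(\sum_j\theta_jg_j+\sum_j\theta_{jj}g_j\tilde g_j+\sum_{(j,j')\in E}\theta_{jj'}\tilde g_j\tilde g_{j'}\Big),\tag{2}$$
where each slice lies in at most one edge of $E$. Their Theorem 1 bounds the error, with probability $1-\varepsilon$, by a total variation term for $h$ plus
$$rM\sum_j\Big(\frac{\eta_t^{\max}(j)}{1-\eta_t^{\min}(j)}+\frac{\eta_s^{\max}(j)}{1-\eta_s^{\min}(j)}\Big)+\hat M(c_{s,\ell}+1)\sqrt{\frac{\log(4/\varepsilon)}{n_s}}.\tag{3}$$
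Here the $\eta$'s bound the relative errors of the correction matrices, and $r=\prod_j(1+\eta_t^{\max}(j))/(1-\eta_s^{\min}(j))$. The quantities $M$ and $\hat M$ are the largest true and estimated weights, and $c_{s,\ell}$ is an unspecified distributional constant.

**Example 2.3.** Let $g$ be one slice with $\mathbb E_sg=0$ and $\mathbb E_tg=1/2$. In both distributions, obtain $\tilde g$ by flipping $g$ independently with probability $1/4$. Let $\ell=(1+g)/2$, so $\mathcal L_t=3/4$. There is no hidden property, and with exact correction matrices (3) tends to zero.

Mandoline's fitted ratio converges to $w(g)=1+g/2$. Its weight therefore converges to $\mathbb E_s[w(g)\mid\tilde g]=1+\tilde g/4$, and its estimate converges to
$$\mathbb E_s\big[(1+\tilde g/4)(1+g)/2\big]=9/16.$$
This contradicts the stated bound.

Now let $\ell$ instead be Bernoulli with mean $(1+\tilde g/2)/2$ given $(g,\tilde g)$. The observations have the same law as before, and the assumptions of Chen et al. still hold, but $\mathcal L_t=9/16$. Any consistency result thus needs a condition relating the loss to the slice noise.

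## 3 The Estimation Framework

We state our assumptions (Section 3.1), express the error of approximate weights (Section 3.2), and construct the estimator (Section 3.3).

### 3.1 Modeling Distribution Shift

Partition the slices into known blocks, each with at most $K$ configurations. From now on, $g_i$ and $\tilde g_i$ denote the true and observed values of block $i$. Write $p_i$ and $q_i$ for the source and target laws of $g_i$.

**Assumption 1.** For some $M\ge2$ and $\kappa\ge1$:

1. *Independent blocks.* The pairs $(g_i,\tilde g_i)$ are independent across $i$ under both distributions.
2. *Overlap.* For all $g$, $p_s(g)>0$ and $1/M\le p_t(g)/p_s(g)\le M$.
3. *Informative slices.* The confusion matrices $N_i(x,y)=p_s(\tilde g_i=y\mid g_i=x)$ satisfy $\|N_i^{-1}\|\le\kappa$.
4. *Nondifferential noise.* $\mathbb E_s[\ell\mid g,\tilde g]=f(g)$.

Model (2) satisfies item 1 with $K=4$. It satisfies items 2 and 3 for some finite $M,\kappa$ whenever the source parameters $\theta_{jj}$ are nonzero. A single slice flipped with probability $\nu<1/2$ has $\kappa=1/(1-2\nu)$. Example 2.3 shows that item 4 cannot be dropped. Theorem 2 shows the same for item 3 and for the lower bound in item 2.

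The user supplies correction matrices $\sigma_{s,i},\sigma_{t,i}$ whose columns are probability vectors. We assume
$$\big|\sigma_{s,i}(x,y)-p_s(g_i=x\mid\tilde g_i=y)\big|\le\eta_i\,p_s(g_i=x\mid\tilde g_i=y),\tag{4}$$
and likewise on the target. Put $\bar\eta=\max_i\eta_i$. In model (2), the matrix of a pair is the tensor product of its two per-slice matrices. Relative errors $\eta',\eta''$ for the two slices then give $\eta_i=\eta'+\eta''+\eta'\eta''$.

### 3.2 Importance Weighting Based on Approximate Ratios

Given positive block weights $w_i$, define
$$Z_i=\sum_xp_i(x)w_i(x),\qquad \pi_i=p_iw_i/Z_i,\qquad \pi=\textstyle\bigotimes_i\pi_i.$$
Set $\mu=\mathbb E_\pi f$, and
$$\delta_i=q_i/\pi_i-1,\qquad \gamma_i(x)=\mathbb E_\pi\big[(f-\mu)\mathbf 1\{g_i=x\}\big].$$

**Proposition 1.** Let $\chi=\sum_i\mathbb E_\pi\delta_i^2$. If $\chi\le1$, then
$$\Big|\mathcal L_g-\mu-\sum_{i,x}\gamma_i(x)\delta_i(x)\Big|\le\chi,\qquad\text{and}\qquad\sum_{i,x}\frac{\gamma_i(x)^2}{\pi_i(x)}\le\frac14.$$

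The first inequality says that a linear correction suffices when $\chi$ is small. The second says that only a few of its coefficients can be large.

### 3.3 Estimation Approach

For a function $\phi$ on one block, let $\operatorname{mid}\phi$ and $\operatorname{rad}\phi$ be the midpoint and half-length of its range. Let $\hat J_i$ estimate the source joint law $J_i$ of $(g_i,\tilde g_i)$. We solve (1) approximately by the linear program
$$B_i\phi\in\operatorname*{argmin}_{v:\ \|v-\operatorname{mid}\phi\|_\infty\le\kappa\operatorname{rad}\phi}\ \sum_x\Big|\sum_y\hat J_i(x,y)\big(v(y)-\phi(x)\big)\Big|.\tag{5}$$
The constraint keeps the solution stable even for configurations that never appear in the sample.

Fix a failure probability $\varepsilon\in(0,1/2]$, and put
$$\Gamma=KM\kappa,\qquad \zeta=\bar\eta+M^\kappa\sqrt{\log(k/\varepsilon)/n}.$$
The algorithm uses a tolerance $\tau=\Gamma^{c_1}\zeta$ and a threshold $\lambda\ge\Gamma^{c_2}\zeta$. The absolute constants $c_1$ and then $c_2$ are chosen sufficiently large.

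**Algorithm 1.** Split each dataset into three folds of nearly equal size.

1. *Fit the weights on fold 1.* Compute the averages
$$\hat p_i(x)=\operatorname{avg}_s\sigma_{s,i}(x,\tilde g_i),\qquad \hat q_i(x)=\operatorname{avg}_t\sigma_{t,i}(x,\tilde g_i),$$
and $\hat J_i(x,y)=\sigma_{s,i}(x,y)\operatorname{avg}_s\mathbf 1\{\tilde g_i=y\}$. Let $w_i(x)$ be the point closest to $1$ in the interval
$$\{u\in[1/M,M]:\ |\hat p_i(x)u-\hat q_i(x)|\le\tau\}.$$

2. *Invert the noise.* Define the following functions of $\tilde g$:
$$V=\prod_jB_jw_j,\qquad V_{i,x}=B_i(w_i\mathbf 1_x)\prod_{j\ne i}B_jw_j.$$

3. *Reweight source fold 2.* Compute
$$\hat\mu=\frac{\operatorname{avg}_s(V\ell)}{\operatorname{avg}_sV},\qquad \hat\gamma_i(x)=\frac{\operatorname{avg}_s(V_{i,x}(\ell-\hat\mu))}{\operatorname{avg}_sV}.$$
Set $U_i(x)=\hat\gamma_i(x)/\hat q_i(x)$ if $|\hat\gamma_i(x)|>\lambda$, and $U_i(x)=0$ otherwise.

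4. *Correct on fold 3.* Compute new averages $\hat p_i',\hat q_i'$ as in step 1, and set
$$\hat T=\sum_{i,x}U_i(x)\big(\hat q_i'(x)-w_i(x)\hat p_i'(x)\big).$$
Return $\hat{\mathcal L}=\hat\mu+\hat T$, clipped to $[0,1]$.

If any step is undefined, return $0$. For fixed $K$, prefix and suffix products give a running time of $O((n_s+n_t)k)$ arithmetic operations.

## 4 Theoretical Analysis

Let $T=\sum_{i,x}U_i(x)(q_i(x)-w_i(x)p_i(x))$. With expectations taken over fold 3,
$$|\mathcal L_t-\hat{\mathcal L}|\le\underbrace{\beta}_{\text{missed shift}}+\underbrace{|\mathcal L_g-\hat\mu-T|}_{\text{weights and threshold}}+\underbrace{|T-\mathbb E\hat T|}_{\text{incorrect }\sigma}+\underbrace{|\mathbb E\hat T-\hat T|}_{\text{sampling}}.\tag{6}$$
Bounding these terms gives our main result, proved in Appendix B.2.

**Theorem 1.** Suppose Assumption 1 and (4) hold. Let
$$\rho=\min\big\{\|\eta\|_2,\ \sqrt{\bar\eta}\big\}+M^\kappa\sqrt{\frac{\log(k/\varepsilon)}{n}},$$
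and run Algorithm 1 with $\lambda=\Gamma^{c_2}\rho$. With probability at least $1-\varepsilon$,
$$|\mathcal L_t-\hat{\mathcal L}|\le\beta+(KM\kappa)^C\rho.$$

Two features of the bound deserve comment.

- The bias from incorrect matrices is at most a multiple of $\sqrt{\bar\eta}$, however many slices there are. It vanishes whenever $\bar\eta\to0$.
- The sampling term vanishes whenever $\log k=o(n)$. There is no condition on $f$ beyond boundedness, and no lower bound on the frequency of any slice.

**Comparison to the earlier bound.** For fixed $M,\kappa,K$, Theorem 1 replaces the term of order $r\|\eta\|_1$ in (3) by $\min\{\|\eta\|_2,\sqrt{\bar\eta}\}$. It removes the unspecified constant $c_{s,\ell}$ and accounts for the target sample. It also allows arbitrary laws within blocks, and blocks larger than pairs. In return, the algorithm must be given $M$, $\kappa$ and the bounds $\eta_i$, and its constants depend more strongly on $M$. Part (b) below shows that this stronger dependence is unavoidable in the sampling term.

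### 4.1 Lower Bounds

All lower bounds have $n_s=n_t=n$ and $\beta=0$. Call a class of instances *$\rho$-hard* if every estimator has error at least $\rho$ with probability at least $1/4$ on some instance in the class. The estimator is given the blocks, the user's matrices, and all parameters of the class.

**Theorem 2.** The following hold already within model (2).

**(a)** Let $M=2$, $\kappa=K=4$, $k\ge2$, and $\eta_i=\bar\eta\in[0,1]$ for all $i$. The instances satisfying Assumption 1 and (4) are $\rho$-hard for
$$\rho=c\min\Big\{1,\ \min\{\sqrt k\,\bar\eta,\sqrt{\bar\eta}\}+\sqrt{\log(2+k/n)/n}\Big\}.$$

**(b)** Let $M\ge3$, $\kappa\ge4$, $k=\lfloor\kappa\log M/4\rfloor$, and $n\ge\kappa^{2k}$. The instances satisfying Assumption 1 with exact correction matrices are $cM^{\kappa/6}/\sqrt n$-hard.

**(c)** Replace Assumption 1.2 by the one-sided bound $p_t/p_s\le4$. With $\kappa=2$, exact correction matrices, and $k\ge100n$, the resulting class is $1/4$-hard.

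The proof is in Appendix B.3. Taking $\varepsilon=1/5$ in Theorem 1, the only gap in part (a) is between $\log k$ and $\log(2+k/n)$. The minimax rate is therefore determined up to a constant when $k$ is bounded, when $k\ge n^2$, or when the bias term dominates the upper bound.

## 5 Slice Design

Correction matrices depend on how frequent each slice is, so they can change between source and target even when the noise mechanism does not. A user may find it easier to supply confusion matrices. A user may also write slices that do not split into independent blocks. Both choices change the optimal rate.

### 5.1 Slices with Known Confusion Matrices

Write $N_{s,i}=N_i$, and let $N_{t,i}$ be the target confusion matrix. In place of (4), suppose the user supplies stochastic matrices satisfying
$$\|\hat N_{s,i}-N_{s,i}\|\le\eta_i,\qquad\|\hat N_{s,i}^{-1}\|\le\kappa,\tag{7}$$
and likewise on the target. Run Algorithm 1 with
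$$\sigma_{s,i}(x,y)=\hat N_{s,i}^{-1}(y,x),\qquad\sigma_{t,i}(x,y)=\hat N_{t,i}^{-1}(y,x),\qquad\hat J_i(x,y)=\hat p_i(x)\hat N_{s,i}(x,y).$$
Let $\alpha\ge0$ be a known lower bound on all $p_i(x)$. When $\alpha=0$, omit the entries involving $\alpha$ below.

**Theorem 3.** Suppose Assumption 1 and (7) hold. Put $n_\varepsilon=n/\log(1/\varepsilon)$ and
$$\rho'=\min\Big\{\|\eta\|_1,\frac{\|\eta\|_2}{\sqrt\alpha},\sqrt{\bar\eta}\Big\}+M^\kappa\sqrt{\frac{\log(k/\varepsilon)}n}+\min\Big\{\sqrt{\frac k{n_\varepsilon}},\frac1{\sqrt{\alpha n_\varepsilon}},n_\varepsilon^{-1/3}\Big\}.$$

**(a)** With $\lambda=\Gamma^{c_2}\rho'$, the error is at most $\beta+\Gamma^C\rho'$ with probability at least $1-\varepsilon$.

**(b)** For the parameters of Theorem 2(a) and any $\alpha\in[0,1/4]$, the class is $c\min\{1,\rho_0\}$-hard, where
$$\rho_0=\min\Big\{k\bar\eta,\bar\eta\sqrt{\frac k\alpha},\sqrt{\bar\eta}\Big\}+\sqrt{\frac{\log(2+k/n)}n}+\min\Big\{\sqrt{\frac kn},\frac1{\sqrt{\alpha n}},n^{-1/3}\Big\}.$$

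Common slices thus retain the square-root rate, while $n^{1/3}$ rare slices force a cube-root rate. The proof is in Appendix B.4.

### 5.2 Dependent Slices

We now let the source law of $g$ be any positive distribution. Only the noise must be independent across blocks.

**Assumption 2.** Assumption 1.2, Assumption 1.4 and (7) hold. Given $g$, the blocks $\tilde g_i$ are independent, with laws $N_{s,i}(g_i,\cdot)$ on the source and $N_{t,i}(g_i,\cdot)$ on the target. The function $\log(p_t/p_s)$ is a multilinear polynomial of degree at most $d$ in the $k$ slices, whose coefficients have $\ell_1$ norm at most $R$.

This covers Ising models for $g$ on any graph, known or unknown. One can take $R=\log M$ when $d=1$. In general, Parseval's identity allows $R=(k+1)^{d/2}\log M$.

**Theorem 4.** **(a)** Under Assumption 2, there is an estimator that satisfies, with probability at least $1-\varepsilon$,
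$$|\mathcal L_t-\hat{\mathcal L}|\le\beta+C_{M,\kappa,d}\Big[\sqrt{\bar\eta}+\Big(\frac{(1+R)^2\log(k/\varepsilon)}n\Big)^{1/4}\Big].$$

**(b)** Let $d=R=1$, $M=\kappa=2$, and $\bar\eta=0$. For $n\ge C$ and $k\ge C\log n$, the class is $c(n\log n)^{-1/4}$-hard. This holds even if the source law and $f$ are known.

The proof is in Appendix B.5. The instances used for Theorem 3(b) also show that the term $\sqrt{\bar\eta}$ is necessary when $k\ge1/\bar\eta$.

The slow rate in part (b) is caused by noise. If $g$ were observed, averaging the known function $f$ over the target sample would have error $O(n^{-1/2})$.

## 6 Conclusion

Evaluation with noisy slices can tolerate exponentially many slices, and the bias from imperfect correction need not grow with their number. The optimal rate depends on which noise probabilities the user knows and on whether the slices form independent blocks. The logarithmic gaps noted above and the exact exponent of $M$ remain open. We have not optimized the constants or tested the estimators empirically, and we make no claim of computational efficiency for Theorem 4.

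## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $p_i,q_i$ | Source and target laws of block $i$ |
| $w_i,Z_i,\pi_i$ | Fitted weight, its source mean, and the reweighted law |
| $\delta_i$ | Remaining relative shift, $q_i/\pi_i-1$ |
| $\mu,\gamma_i(x)$ | Mean of $f$ under $\pi$, and its covariance with $\mathbf 1\{g_i=x\}$ |
| $U_i(x)$ | Thresholded estimate of $\gamma_i(x)/\pi_i(x)$ |
| $N_i,J_i$ | Source confusion matrix and joint law of block $i$ |
| $A\lesssim A'$ | $A\le\Gamma^CA'$ for an absolute constant $C$, where $\Gamma=KM\kappa\ge4$ |

## B Theoretical Results

### B.1 Proof of Proposition 1

We have $\mathcal L_g=\mathbb E_\pi[f\prod_i(1+\delta_i(g_i))]$. Under $\pi$, the variables $\delta_i(g_i)$ are independent and centered, so their products over distinct sets of indices are orthogonal.

Expand the product. The constant and linear terms contribute $\mu+\sum_{i,x}\gamma_i(x)\delta_i(x)$. The sum of the remaining terms has squared $L^2(\pi)$ norm
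$$\prod_i(1+\mathbb E_\pi\delta_i^2)-1-\chi\le e^\chi-1-\chi\le\chi^2.\tag{8}$$
The first claim follows from $|f|\le1$.

The functions $\gamma_i(g_i)/\pi_i(g_i)=\mathbb E_\pi[f\mid g_i]-\mu$ are projections of $f-\mu$ onto mutually orthogonal subspaces. Their squared norms therefore sum to at most $\operatorname{Var}_\pi f\le1/4$. ∎

### B.2 Proof of Theorem 1

The output lies in $[0,1]$, and $\rho\ge\zeta$ when $\bar\eta\le1$. We may therefore assume $\bar\eta\le1$ and $\Gamma^C\zeta\le1$ for any fixed $C$, since otherwise the theorem is trivial. In particular, each fold has at least $n/4$ examples.

Let $w_i^*=q_i/p_i$, and write its minimum and maximum as $e^{-a_i}$ and $e^{b_i}$. Since $w_i^*$ has source mean one, $a_i,b_i\ge0$. Independence and overlap give
$$\sum_ia_i\le\log M,\qquad\sum_ib_i\le\log M.\tag{9}$$

By (4), the biases of $\hat p_i(x)$ and $\hat q_i(x)$, and the $\ell_1$ bias of $\hat J_i$, are at most $\eta_i$. Hoeffding's inequality and a union bound over $O(kK^2)$ entries give, with probability at least $1-\varepsilon/3$,
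$$|\hat p_i(x)-p_i(x)|+|\hat q_i(x)-q_i(x)|+\|\hat J_i-J_i\|_1\lesssim\zeta\quad\text{for all }i,x.\tag{10}$$
Condition on fold 1 and on this event.

**Lemma 1 (Weights).** Each $w_i$ takes values in $[e^{-a_i},e^{b_i}]$. The ratios $\pi_i/p_i$ and $q_i/\pi_i$ lie in $[M^{-2},M^2]$. Moreover,
$$\max_{i,x}|\pi_i(x)-q_i(x)|\lesssim\zeta,\qquad\sum_i\big(\|\delta_i\|_\infty+|Z_i-1|+\operatorname{rad}w_i\big)\lesssim1,\qquad\chi\lesssim\zeta.$$

*Proof.* For large $c_1$, (10) shows that $w_i^*(x)$ belongs to the interval in step 1. Hence $w_i(x)$ lies between $1$ and $w_i^*(x)$. It follows that $w_i$, $Z_i$ and $w_i^*/w_i$ all lie in $[e^{-a_i},e^{b_i}]$, and that
$$1+\delta_i=Z_iw_i^*/w_i\in[e^{-2a_i},e^{2b_i}].$$
The ratio bounds follow from (9). So does the bound on the sum, using $1-e^{-u}\le u$ and the superadditivity of $e^u-1$ on $[0,\infty)$.

The constraint in step 1 and (10) give $|p_iw_i-q_i|\lesssim\zeta$ entrywise. Summing over $x$ gives $|Z_i-1|\lesssim\zeta$. Therefore
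$$|\pi_i-q_i|\le|p_iw_i-q_i|+\pi_i|1-Z_i|\lesssim\zeta.$$
Finally,
$$\chi=\sum_{i,x}(q_i(x)-\pi_i(x))\delta_i(x)\lesssim\zeta\sum_i\|\delta_i\|_\infty\lesssim\zeta.\qquad∎$$

**Lemma 2 (Noise inversion).** With probability at least $1-\varepsilon/3$ over fold 2,
$$|\hat\mu-\mu|+\max_{i,x}|\hat\gamma_i(x)-\gamma_i(x)|\lesssim\zeta.$$

*Proof.* We first analyze one block. With $J_i$ in place of $\hat J_i$, the objective in (5) equals $\|N_iv-\phi\|_{L^1(p_i)}$. Since $N_i^{-1}\mathbf 1=\mathbf 1$, the function $N_i^{-1}\phi$ is feasible and makes this objective zero. On the feasible set, the two objectives differ by at most $(\kappa+1)\operatorname{rad}\phi\,\|\hat J_i-J_i\|_1$. Thus
$$\|N_iB_i\phi-\phi\|_{L^1(p_i)}\lesssim\zeta\operatorname{rad}\phi.\tag{11}$$

Now let $\phi_j=w_j$ for all $j$, except that one factor may be replaced by $w_i\mathbf 1_x$. Write $\Phi=\prod_j\phi_j$ and $\tilde\Phi=\prod_jB_j\phi_j$, so $\tilde\Phi$ is $V$ or $V_{i,x}$. Let $e_j$ be the left side of (11) for $\phi_j$. Lemma 1 gives $\sum_je_j\lesssim\zeta$.

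Block independence gives $\mathbb E_s[\tilde\Phi\mid g]=\prod_j(N_jB_j\phi_j)(g_j)$. Also, $\|\phi_j\|_{L^1(p_j)}\le Z_j$, and both $Z_j$ and $Z:=\prod_jZ_j$ lie in $[1/M,M]$. Expanding the product yields
$$\big\|\mathbb E_s[\tilde\Phi\mid g]-\Phi\big\|_{L^1(p_s)}\le\prod_j(Z_j+e_j)-\prod_jZ_j\le M\big(e^{M\sum_je_j}-1\big)\lesssim\zeta.\tag{12}$$

We next bound the weights. The constraint in (5) and convexity of the exponential give
$$\|B_jw_j\|_\infty\le\tfrac{\kappa+1}2e^{b_j}-\tfrac{\kappa-1}2e^{-a_j}\le\exp\big(\tfrac{\kappa+1}2b_j+\tfrac{\kappa-1}2a_j\big).$$
The second inequality holds because a convex function lies above a chord outside the chord's endpoints. By (9), any product of these bounds over distinct blocks is at most $M^\kappa$. Since $\|B_i(w_i\mathbf 1_x)\|_\infty\le\kappa M$, we obtain $|\tilde\Phi|\lesssim M^\kappa$.

Assumption 1.4 gives $\mathbb E_s[\tilde\Phi\ell]=\mathbb E_s[\tilde\Phi f]$. Apply (12), Hoeffding's inequality and a union bound. With the stated probability, the averages of $V$, $V\ell$, $V_{i,x}$ and $V_{i,x}\ell$ are all within $\Gamma^C\zeta$ of
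$$Z,\qquad Z\mu,\qquad Z\pi_i(x),\qquad Z(\gamma_i(x)+\mu\pi_i(x)),$$
respectively. The claim follows because $Z\ge1/M$. ∎

Condition also on fold 2 and on this event. For large $c_2$, we have $|\hat\gamma_i-\gamma_i|\le\lambda/3$ and $|\hat q_i-\pi_i|\le\lambda/3$ entrywise.

**Lemma 3 (Thresholding).** For all $i,x$, we have $|U_i(x)|\le3$ and $|\pi_i(x)U_i(x)-\gamma_i(x)|\le4\lambda/3$. Moreover,
$$\sum_{i,x}\pi_i(x)U_i(x)^2\le\frac94,\qquad\sum_{i,x}|U_i(x)|\le\frac9{8\lambda}.$$

*Proof.* Drop the indices. If $|\hat\gamma|\le\lambda$, then $U=0$ and $|\gamma|\le4\lambda/3$.

Otherwise, $\pi\ge|\gamma|\ge2\lambda/3$. Hence $\hat q\ge\pi/2$ and $|\hat\gamma|\le3|\gamma|/2$, so $|U|\le3|\gamma|/\pi\le3$. Also,
$$|\pi U-\gamma|\le|\pi-\hat q||U|+|\hat\gamma-\gamma|\le4\lambda/3.$$
In both cases, $\pi U^2\le9\gamma^2/\pi$ and $|U|\le9\gamma^2/(2\lambda\pi)$. Sum these inequalities using Proposition 1. ∎

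**Lemma 4 (One correction step).** $|\mathcal L_g-\hat\mu-T|\lesssim\lambda$.

*Proof.* We have $q_i-w_ip_i=\pi_i(\delta_i+1-Z_i)$ and $\sum_x\gamma_i(x)=0$. Therefore
$$T-\sum_{i,x}\gamma_i(x)\delta_i(x)=\sum_{i,x}\big(\pi_i(x)U_i(x)-\gamma_i(x)\big)\big(\delta_i(x)+1-Z_i\big).$$
By Lemmas 1 and 3, the absolute value of the right side is $\lesssim\lambda$. Now use Proposition 1, together with $\chi\lesssim\zeta$ and $|\hat\mu-\mu|\lesssim\zeta$. ∎

It remains to bound the last two terms of (6).

**Bias.** By (4), $|\mathbb E\hat q_i'-q_i|\le\eta_iq_i$ and $|\mathbb E\hat p_i'-p_i|\le\eta_ip_i$ entrywise. Lemmas 1 and 3 and the Cauchy–Schwarz inequality give
$$|T-\mathbb E\hat T|\lesssim\sum_i\eta_i\sum_x\pi_i(x)|U_i(x)|\lesssim\min\{\|\eta\|_2,\bar\eta/\lambda\}.$$
This is at most a multiple $\Gamma^C$ of $\rho$, because either $\|\eta\|_2\le\rho$ or $\lambda\ge\rho\ge\sqrt{\bar\eta}$.

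**Sampling.** Each target example contributes $\sum_i\xi_i$ to the average defining $\hat T$, where
$$\xi_i=\sum_x\sigma_{t,i}(x,\tilde g_i)U_i(x).$$
These variables are independent across blocks and examples, and $|\xi_i|\le3$. Jensen's inequality, (4), and Lemmas 1 and 3 give
$$\sum_i\mathbb E\xi_i^2\le2\sum_{i,x}q_i(x)U_i(x)^2\lesssim1.$$
The source terms satisfy the same bounds up to powers of $M$. Bernstein's inequality now gives, with probability at least $1-\varepsilon/3$,
$$|\hat T-\mathbb E\hat T|\lesssim\sqrt{\log(1/\varepsilon)/n}+\log(1/\varepsilon)/n\lesssim\zeta.$$

Substituting into (6) and taking a union bound proves Theorem 1. ∎

### B.3 Proof of Theorem 2

In every construction, $\ell$ is Bernoulli with mean $f(g)$ given $(g,\tilde g)$ under both distributions. Thus Assumption 1.4 holds and $\beta=0$. Unless stated otherwise, each slice is flipped independently with probability $1/4$. Unused slices are independent fair coins under both distributions. The instances being compared share the same user matrices.

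We use Le Cam's bound (Tsybakov, 2009, Chapter 2). Suppose $\mathcal L_t=l_0$ on one instance and $\mathcal L_t=l_1$ on every member of a finite family. If the first data law and the average data law of the family are within total variation $1/2$, the class is $|l_0-l_1|/2$-hard. A $\chi^2$ divergence of at most $1$ suffices. Separate lower bounds can be added at the cost of a constant factor.

The next lemma codes slices by $\{0,1\}$.

**Lemma 5.** Let $1/(4m)\le p\le1/4$ and $0<a\le p/(4m)$. Put $P=\mathrm{Ber}(p)^{\otimes m}$ and $Q=\mathrm{Ber}(p+a)^{\otimes m}$.

1. We have $1/2\le Q/P\le2$ and $\mathrm{TV}(P,Q)\ge(a/12)\sqrt{m/p}$.
2. There is a flip probability $\nu\in[1/4-4a/3,1/4]$ such that $Q$ with flip probability $\nu$ and $P$ with flip probability $1/4$ give the same law of $\tilde g$.

*Proof.* The ratio lies between $1-ma/(1-p)$ and $e^{ma/p}$, which proves the first assertion. Write it as $\prod_j(1+\delta_j)$, with $\delta_j=a(g_j-p)/(p(1-p))$. Under $P$, the sum $S=\sum_j\delta_j$ satisfies
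$$\chi:=\mathbb ES^2=\frac{ma^2}{p(1-p)}\le\frac1{48},\qquad\mathbb ES^4\le\Big(3+\frac1{mp(1-p)}\Big)\chi^2\le9\chi^2.$$
Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt\chi/3$. By (8),
$$2\,\mathrm{TV}(P,Q)\ge\sqrt\chi/3-\chi\ge\sqrt\chi/6.$$

For the second part, take $\nu=\frac14-\frac a{2(1-2p-2a)}$. Then $(1-2p-2a)(1-2\nu)=(1-2p)/2$, so the observed marginals agree. The range of $\nu$ follows from $1-2p-2a\ge3/8$. ∎

Whenever we apply Lemma 5, the source is $P$, the loss function is $f=\mathbf 1\{Q>P\}$, and the target is $P$ or $Q$. The two values of $\mathcal L_t$ then differ by $\mathrm{TV}(P,Q)$.

**Part (a): incorrect matrices.** Suppose $\bar\eta>0$. Take $p=1/4$, $m=\min\{k,\lfloor1/\bar\eta\rfloor\}$ and $a=c_0\bar\eta$, with $c_0\le1/16$. Use flip probability $\nu$ under target $Q$. The two instances have identical data laws.

Each cell of the joint law of $(g_j,\tilde g_j)$ changes by a factor $1+O(a)$, and the law of $\tilde g_j$ does not change. For small $c_0$, the exact correction matrices of the first instance therefore satisfy (4) in the second. The gap in $\mathcal L_t$ is at least
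$$c\bar\eta\sqrt m\ge c'\min\{\sqrt k\bar\eta,\sqrt{\bar\eta}\}.$$

**Part (a): sampling.** With no shift, compare $f\equiv1/2$ and $f\equiv1/2+1/(4\sqrt n)$. The $\chi^2$ divergence is at most $e^{1/4}-1$. This proves the required bound when $k<1024n$.

For $k\ge1024n$, put
$$m=\Big\lceil\sqrt{n/\log(k/n)}\Big\rceil\le2\sqrt n,\qquad a=\frac1{8m}.$$
Form $m$ groups, each containing $u=\lfloor k/(2m)\rfloor\ge k/(4m)$ disjoint pairs of slices. For pair $i$, let $z_i$ and $\tilde z_i$ be the products of its two true and observed signs. The source slices are uniform, so $\mathbb E_s[z_i\mid\tilde g]=\tilde z_i/4$ and $\mathbb E_s[\tilde z_i\mid g]=z_i/4$.

The null instance has no shift and $f\equiv1/2$. For an alternative, choose a set $S$ containing one uniformly random pair from each group. Set
$$f=\tfrac12\Big(1+a\sum_{i\in S}z_i\Big),\qquad p_t(g,\tilde g)=p_s(g,\tilde g)\prod_{i\in S}(1+4a\tilde z_i).$$
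This changes only edge parameters in (2), and it leaves $p(g\mid\tilde g)$ unchanged. The ratio on $g$ is $\prod_{i\in S}(1+az_i)\in[1/2,2]$. The target performance is $1/2+ma^2/2=1/2+1/(128m)$.

Relative to the null, one source observation and one target observation have likelihood ratios
$$1+(2\ell-1)\frac a4\sum_{i\in S}\tilde z_i\qquad\text{and}\qquad\prod_{i\in S}(1+4a\tilde z_i).$$
For independent sets $S,S'$, the overlap $I=|S\cap S'|$ is $\mathrm{Bin}(m,1/u)$. Hence
$$1+\chi^2=\mathbb E\big[(1+a^2I/16)^n(1+16a^2)^{nI}\big]\le\mathbb Ee^{17na^2I}\le\exp\Big(\frac mu\,e^{n/(2m^2)}\Big).$$
The last exponent is at most $16\sqrt{n/k}\le1/2$. Le Cam's bound gives hardness $c/m$, as required.

**Part (b).** Let the source slices be uniform signs and the target slices be independent with mean $2/\kappa$. Use flip probability $(1-1/\kappa)/2$. The density ratio lies in $[e^{-4k/\kappa},e^{2k/\kappa}]\subseteq[1/M,M]$. Compare
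$$f\equiv\tfrac12\qquad\text{and}\qquad f=\tfrac12\Big(1+\frac{\kappa^k}{\sqrt{2n}}\prod_jg_j\Big).$$
One source observation has likelihood ratio $1+(2\ell-1)(2n)^{-1/2}\prod_j\tilde g_j$, so $\chi^2\le e^{1/2}-1$. The gap in $\mathcal L_t$ is $2^k/(2\sqrt{2n})$, and $2^k\ge M^{\kappa/6}/2$.

**Part (c).** Let the slices be independent $\mathrm{Ber}(1/k)$ on the source and $\mathrm{Ber}(1/k^2)$ on the target. Put $f_0=(1-1/k)^k\in[1/4,1/e]$. The density ratio is at most $1/f_0\le4$. Compare $f\equiv f_0$ and $f=\mathbf 1\{g=0\}$. The gap in $\mathcal L_t$ is at least $1-1/k-1/e>1/2$.

For the second function, $\mathbb E_s[f\mid\tilde g]$ is a product of $k$ independent factors in $[1-3/k,1]$, with mean $f_0$. The variance of a product of independent $[0,1]$ variables is at most the sum of their variances, here at most $9/k$. Each source observation therefore has $\chi^2$ divergence at most $9/(kf_0(1-f_0))\le48/k$. For $k\ge100n$, the total divergence is less than $1$. ∎

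### B.4 Proof of Theorem 3

**Part (a).** By (7), $\sum_x|\sigma_{s,i}(x,y)|\le\kappa$. Viewing $p_i$ as a row vector, we also have
$$\|\mathbb E\hat p_i-p_i\|_1=\|p_i(N_{s,i}-\hat N_{s,i})\hat N_{s,i}^{-1}\|_1\le\kappa\eta_i.$$
The same bounds hold on the target. Moreover, $\|\hat J_i-J_i\|_1\le\|\hat p_i-p_i\|_1+\eta_i$. Thus (10) still holds, and Lemmas 1–4 apply unchanged.

Since $\pi_i(x)\ge\alpha/M^2$, Lemma 3 gives
$$\sum_i\|U_i\|_\infty^2\lesssim\min\{k,1/\alpha,1/\lambda\}.$$
The bias of the correction satisfies
$$|T-\mathbb E\hat T|\lesssim\sum_i\eta_i\|U_i\|_\infty\lesssim\min\{\|\eta\|_1,\|\eta\|_2/\sqrt\alpha,\bar\eta/\lambda\}.$$
The contribution of block $i$ in any example is at most $\kappa M\|U_i\|_\infty$ in absolute value. Hoeffding's inequality, applied across blocks and examples, gives with probability at least $1-\varepsilon/3$
$$|\hat T-\mathbb E\hat T|\lesssim\sqrt{\min\{k,1/\alpha,1/\lambda\}/n_\varepsilon}.$$

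Both bounds are $\lesssim\rho'$. Indeed, if $\sqrt{\bar\eta}$ attains the first minimum in $\rho'$, then $\bar\eta/\lambda\le\sqrt{\bar\eta}$. If $n_\varepsilon^{-1/3}$ attains the last, then $(\lambda n_\varepsilon)^{-1/2}\le n_\varepsilon^{-1/3}$. The other cases are immediate. Apply (6).

**Part (b).** We prove the three terms of $\rho_0$ separately.

For the first, suppose $\bar\eta>0$, and put
$$p_0=\max\{\alpha,1/(4k)\},\qquad W=\min\{k/p_0,4/\bar\eta\}\ge4.$$
If $W\ge4k$, take $m=k$ and $p=k/W$. Otherwise take $m=\lfloor W/4\rfloor$ and $p=1/4$. In both cases,
$$\max\{\alpha,1/(4m)\}\le p\le1/4,\qquad W/2\le m/p\le W.$$
Apply Lemma 5 with $a=\bar\eta/16\le p/(4m)$, using flip probability $\nu$ under target $Q$. The data laws agree, and the confusion matrices differ by at most $8a/3\le\bar\eta$. The gap is at least $c\bar\eta\sqrt W$, which gives the first term.

For the second term, use the sampling constructions in Theorem 2(a). In the mixture, replace the target factor $1+4a\tilde z_i$ by $1+az_i$. This preserves the confusion matrices and gives the same $\mathcal L_t$. The observed factor becomes $1+a\tilde z_i/4$, so the bound on $\chi^2$ still holds. Each source block configuration has probability at least $1/4\ge\alpha$.

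For the third term, apply Lemma 5 with
$$m=\big\lfloor\min\{k,1/(4\alpha),n^{1/3}\}\big\rfloor,\qquad p=\frac1{4m},\qquad a=\frac1{16\sqrt{mn}}.$$
The condition $a\le p/(4m)$ follows from $m^3\le n$. Keep every flip probability equal to $1/4$. The observed target marginals lie in $[1/4,3/4]$ and differ by $a/2$. Thus $1+\chi^2\le(1+4a^2/3)^{mn}<2$. The gap is at least $\sqrt{m/n}/96$. ∎

### B.5 Proof of Theorem 4

We use two classical inequalities. If a polynomial $\psi$ has degree at most $j$ and $|\psi|\le1$ on $[-1,1]$, then $|\psi(u)|\le(2u)^j$ for $u\ge1$ (Chebyshev), and $|\psi'|\le j^2$ on $[-1,1]$ (Markov).

**Lemma 6.** Let $P$ be a sum of functions that each depend on at most $j$ blocks. Let $Q=\bigotimes_iQ_i$, where $Q_i\mathbf 1=\mathbf 1$.

1. If all $\|Q_i\|\le\kappa$, then $\|QP\|_\infty\le(2\kappa)^j\|P\|_\infty$.
2. If all $\|Q_i-I\|\le\epsilon$, where $0<\epsilon\le1$, then $\|QP-P\|_\infty\le\epsilon16^j\|P\|_\infty$.

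*Proof.* Fix a point $y$. Row $y_i$ of $Q_i$ has sum one and absolute sum at most $\kappa$. It can therefore be written as $\frac{1+\kappa}2\mu_i^++\frac{1-\kappa}2\mu_i^-$ for probability vectors $\mu_i^\pm$. Define
$$\psi(u)=\int P\ d\bigotimes_i\Big(\frac{1+u}2\mu_i^++\frac{1-u}2\mu_i^-\Big).$$
Every factor has mass one, so $\psi$ has degree at most $j$. It is bounded by $\|P\|_\infty$ on $[-1,1]$, and $\psi(\kappa)=QP(y)$. Chebyshev's inequality proves the first claim.

For the second, let $\psi(u)=\big[\bigotimes_i(I+u(Q_i-I)/\epsilon)P\big](y)$. This also has degree at most $j$. The first claim bounds it by $4^j\|P\|_\infty$ on $[-1,1]$. Markov's inequality gives $|\psi(\epsilon)-\psi(0)|\le\epsilon j^24^j\|P\|_\infty\le\epsilon16^j\|P\|_\infty$. ∎

**Part (a).** In this part, constants may depend on $M,\kappa,d$. We clip the estimate to $[0,1]$, so we may assume $\kappa\bar\eta\le1$ and $\log(1/\varepsilon)\le n$.

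Define $D_s=\bigotimes_i\hat N_{s,i}^{-1}$ and $A_s=\bigotimes_iN_{s,i}\hat N_{s,i}^{-1}$, and define $D_t,A_t$ likewise. Then $\mathbb E_s[(D_s\phi)(\tilde g)\mid g]=(A_s\phi)(g)$.

Let $H,P$ have degree at most $d$, with $\|H\|_\infty\le\log M$. Apply Lemma 6 to each term of $e^HP=\sum_{j\ge0}H^jP/j!$. Summing gives
$$\|D_s(e^HP)\|_\infty\le(2\kappa)^dM^{(2\kappa)^d}\|P\|_\infty,\qquad\|(A_s-I)(e^HP)\|_\infty\le\kappa\bar\eta\,16^dM^{16^d}\|P\|_\infty.\tag{13}$$
The same bounds hold on the target.

Let $\varphi$ be the vector of monomials of degree at most $d$, including the constant. Its dimension is $D\le(k+1)^d$. The compact convex set
$$\Theta=\{\theta:\|\theta\|_1\le R,\ \|\theta^\top\varphi\|_\infty\le\log M\}$$
contains the coefficient vector $\theta^*$ of $H^*=\log(p_t/p_s)$.

We use the standard guarantee for online mirror descent with a $p$-norm regularizer (Shalev-Shwartz, 2012, Section 2). For any vectors with $\|z_j\|_\infty\le G$, it chooses $\theta_j\in\Theta$ using only $z_1,\dots,z_{j-1}$, and ensures
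$$\sum_{j\le n}\langle z_j,\theta_j-\theta^*\rangle\le CRG\sqrt{n\log(2D)}.$$
Write $H_j=\theta_j^\top\varphi$. Using the $j$th source and target examples, supply
$$z_j=D_s(e^{H_j}\varphi)(\tilde g^{s,j})-(D_t\varphi)(\tilde g^{t,j}).$$
By (13), we can take $G=C$. The estimator is
$$\hat{\mathcal L}=\frac1n\sum_{j\le n}(D_se^{H_j})(\tilde g^{s,j})\,\ell_j.$$

Put $\Delta_j=H_j-H^*$, so $\|\Delta_j\|_\infty\le2\log M$. By (13), $\langle z_j,\theta_j-\theta^*\rangle$ is bounded by $C$ in absolute value. Its conditional mean given the past is within $C\bar\eta$ of
$$\mathbb E_s\big[(e^{H_j}-e^{H^*})\Delta_j\big]\ge M^{-1}\mathbb E_s(e^{H_j}-e^{H^*})^2.$$
The regret bound and Azuma's inequality give, with probability at least $1-\varepsilon/2$,
$$\frac1n\sum_j\mathbb E_s(e^{H_j}-e^{H^*})^2\le C\Big(\bar\eta+(1+R)\sqrt{\log(k/\varepsilon)/n}\Big).\tag{14}$$

Assumption 1.4, (13), and a second application of Azuma's inequality give, with probability at least $1-\varepsilon/2$,
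$$\Big|\hat{\mathcal L}-\frac1n\sum_j\mathbb E_s[e^{H_j}f]\Big|\le C\Big(\bar\eta+\sqrt{\log(1/\varepsilon)/n}\Big).$$
Since $\mathcal L_g=\mathbb E_s[e^{H^*}f]$, the Cauchy–Schwarz inequality and (14) finish part (a).

**Part (b).** We construct a source on which a linear function of the slices is tightly concentrated. Noise makes a small tilt along this function hard to detect.

Use $m=\lceil C_0\log n\rceil$ slices, each flipped with probability $1/4$. Let $\omega=c_0(m^3/n)^{1/4}$. Here $C_0$ is large, $c_0$ is small, and $n$ is large enough in terms of both. In particular, $\omega\le1$.

For $\xi\in[0,1]^m$, put $S(g)=\sum_j\xi_jg_j$. With $\varphi_\omega$ the $\mathcal N(0,\omega^2)$ density, define
$$P_u(g)=\frac{2^{-m}\varphi_\omega(u-S(g))}{Z(u)},\qquad Z(u)=2^{-m}\sum_g\varphi_\omega(u-S(g)).$$
The law of $\tilde g$ under $P_u$ is $\tilde P_u(y)=2^{-m}F_y(u)/Z(u)$. Here $F_y$ is the density of $S(g)+\mathcal N(0,\omega^2)$ when the $g_j$ are independent with means $y_j/2$. Also, $Z=2^{-m}\sum_yF_y$.

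*Choosing $\xi$.* For every $y$, the characteristic function of $F_y$ has modulus
$$e^{-\omega^2z^2/2}\prod_j\big(1-\tfrac34\sin^2(z\xi_j)\big)^{1/2}.$$
If $\xi_j$ is uniform on $[0,1]$, then $\mathbb E\sin^2(z\xi_j)\ge c\min\{1,z^2\}$. For independent uniform $\xi_j$, the expected product is therefore at most $e^{-cm\min\{1,z^2\}}$.

Multiply the modulus by $z^2$ and integrate. Fourier inversion shows that some $\xi$ satisfies, for all $y$,
$$\|F_y''\|_\infty\le C\big(m^{-3/2}+e^{-cm}\omega^{-3}\big)\le2Cm^{-3/2}.\tag{15}$$
The last inequality holds for large $C_0$ and $n$. Fix this $\xi$. The same bound holds for $Z''$.

*Choosing the instances.* The density $Z$ has variance at most $m+1$. Its maximizer $u_0$ therefore satisfies $Z(u_0)\ge c/\sqrt m$. Put $u_1=u_0+\omega^2/(3m)$.

Take source $P_{u_0}$, target $P_{u_0}$ or $P_{u_1}$, and $f=\mathbf 1\{P_{u_1}>P_{u_0}\}$. The ratio $P_{u_1}/P_{u_0}$ is proportional to $e^{S/(3m)}$. Its logarithm is affine and has oscillation at most $2/3<\log2$. Thus Assumption 2 holds with $d=R=1$ and $M=2$.

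*The observations are close.* A nonnegative function on $\mathbb R$ with $|F''|\le B$ satisfies $F'^2\le2BF$. This follows by minimizing its quadratic Taylor upper bound. By (15), each $\sqrt{F_y}$ is therefore $Cm^{-3/4}$-Lipschitz.

Let $v_u=(\sqrt{2^{-m}F_y(u)})_y$, so $\|v_u\|_2^2=Z(u)$. Then
$$\sum_y\Big(\sqrt{\tilde P_{u_1}(y)}-\sqrt{\tilde P_{u_0}(y)}\Big)^2\le\frac{4\|v_{u_1}-v_{u_0}\|_2^2}{Z(u_0)}\le\frac{C\omega^4}{m^3}=\frac{Cc_0^4}n.$$
Squared Hellinger distance is subadditive over independent observations. For small $c_0$, the two data laws are thus within total variation $1/2$.

*The performances are separated.* Under $P_{u_0}$, let $Y=(S-u_0)/\omega$. Completing the square gives
$$\mathbb Ee^{\theta Y}=e^{\theta^2/2}\frac{Z(u_0+\theta\omega)}{Z(u_0)}\le e^{\theta^2/2}.$$
Differentiating at zero and using (15), we obtain
$$\mathbb EY=0,\qquad\mathbb EY^2=1+\omega^2Z''(u_0)/Z(u_0)\ge1/2$$
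for large $n$. Also, $\mathbb EY^4\le24\,\mathbb E\cosh Y\le24\sqrt e$. Hölder's inequality gives $\mathbb E|Y|\ge c$.

Finally, take $\theta=\omega/(3m)$. Then
$$P_{u_1}/P_{u_0}=e^{\theta Y}/\mathbb Ee^{\theta Y}\ge1+\theta Y-\theta^2/2.$$
Integrating over $\{Y>0\}$ yields, for large $n$,
$$\mathrm{TV}(P_{u_0},P_{u_1})\ge\tfrac\theta2\mathbb E|Y|-\tfrac{\theta^2}2\ge c\theta\ge c'(n\log n)^{-1/4}.$$
This is the gap in $\mathcal L_t$, and Le Cam's bound completes the proof. ∎

## C Extended Related Work

### C.1 Measurement Error and Latent Shift

Pearl (2010) removes measurement bias by inverting the noise mechanism. McCaffrey et al. (2013) construct weights of the form (1), and Example 2.3 is an instance of the bias that such weights avoid. Wen and Yan (2024) prove consistency and asymptotic normality for corrected entropy balancing under additive errors. Alabdulmohsin et al. (2022) identify target predictors under latent shift using proxies. We are not aware of earlier minimax rates for target performance that cover a growing number of misclassified slices and approximate noise matrices.

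### C.2 Reweighting in High Dimensions

Several results allow an arbitrary loss when the covariates are observed exactly. Su et al. (2023) obtain the square-root rate for logistic propensities once the sample size exceeds roughly the $3/2$ power of the dimension. Adil and Błasiok (2025) give polynomial sample bounds for Gaussian and exponential families. Kim et al. (2022) use multicalibration to compete with a class of propensity scores. Amoukou et al. (2026) study moment matching for evaluation through alignment between the features and the loss.

The closest statistical ideas are those of Wang and Shah (2020) and Bradic et al. (2019), who obtain the square-root rate with exact covariates when one nuisance function is sparse or approximately sparse. The correction in Algorithm 1 follows augmented weighting (Robins et al., 1994). Its sup-norm control of the residual is similar to that of Wang and Shah. The additions here are the stable noise inversion and the bounds of Lemma 3, which control both sampling error and incorrect matrices without a condition on slice frequencies. The sparse mixture in Theorem 2(a) is a standard lower-bound device, also used in that literature.

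### C.3 Learning from Corrupted Binary Data

The estimator of Theorem 4 optimizes the density-ratio objective of Nguyen et al. (2010). Goel et al. (2019) earlier combined unbiased gradients of an exponential objective with online updates to learn Ising models from corrupted samples. Lemma 6 adapts to signed block operators the method of reducing inequalities on the cube to univariate polynomial inequalities (Filmus et al., 2016; Eskenazis and Ivanisvili, 2020).
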